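# Exact Minimax Rates for Deep Horseshoe Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Castillo and Randrianarisoa showed that the tempered posterior of the deep horseshoe Gaussian process (Deep–HGP) recovers compositional regression functions at the minimax rate $r_n$ multiplied by a power of $\log n$. We prove that the same prior attains $r_n$ itself. After a recalibration of the first layer, the squared risk is of order $r_n^2+(\log d)/n$ for input dimensions $d$ as large as $e^n$, and we give a matching lower bound. Adaptation without logarithmic loss extends to anisotropic components and to low-dimensional inputs at every level of the composition. When the number $t_0$ of active variables in the first layer grows, we replace a loss exponential in $t_0$ by a power of $\log n$, and extend the range of $t_0$ from $(\log n)^{1/2-\delta}$ to $\log n$.

## 1. Introduction

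Gaussian processes (GPs) with a squared-exponential kernel are a default prior in nonparametric regression. Their compositions, the deep GPs of [9], are designed for functions with a hierarchical structure. We first recall what is known about their convergence rates.

*Single-layer priors.* A random lengthscale makes the squared-exponential GP adaptive to smoothness [21]. Variants adapt to anisotropy [4], to a manifold carrying the design [22], to a few relevant variables among many [23], and to a relevant subspace [17]. These rates contain logarithmic factors.

*Deep priors.* Compositional classes were studied through model selection in [3] and through neural networks in [18]. Finocchio and Schmidt-Hieber [10] obtained near-minimax contraction for deep GPs. Their prior selects a graph and a smoothness with $n$-dependent weights, and conditions the sample paths. They note that the logarithm due to their entropy bound can be avoided if the size of the graph is bounded in advance. Castillo and Randrianarisoa [7] introduced the simpler Deep–HGP prior, which needs neither conditioning nor explicit variable selection. Their main theorem gives, for tempered posteriors, the minimax rate times a power of $\log n$. Recent results for neural network priors [1, 6, 16], and for least squares over networks [15], are also near-minimax.

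We address two questions left by these results.

1. *Is the logarithm a price of the Deep–HGP prior?* The usual bound for a smooth GP of unit amplitude pays a power of $\log n$ for each resolution cell. Since the prior has no amplitude or regularity parameter, the loss might appear unavoidable.
2. *How large can the dimensions be?* Theorem 4 of [7] requires an input dimension polynomial in $n$, fixed inner dimensions, and at most $(\log n)^{1/2-\delta}$ active variables in each first-layer component.

Our contributions are the following.

1. We remove the logarithm from Theorem 3 of [7] for the Deep–HGP prior, under the same assumptions. The same holds for fixed architectures that are large enough.
2. We obtain the exact minimax rate for all input and inner dimensions. We also allow the first effective dimension to grow up to $\log n$.
3. We show that the prior adapts, without logarithmic loss, to anisotropy and to the intrinsic dimension of the input of each component. It also learns linear projections involving polynomially many variables.

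For a given class, priors on finite nets are known to give rates without logarithms [11]. Our point is that the Deep–HGP prior does so for all these classes at once.

*Ideas taken from earlier work.* Freezing irrelevant inputs through small lengthscales is due to [7]. Locating a cell and then retrieving stored coefficients is a standard device for ReLU networks [13, 15, 24]. Multiscale coding of smooth functions belongs to the theory of metric entropy [8, 12], and tabulating all short blocks in a dictionary goes back to Lupanov [14]. The step that removes the logarithm here is that two GP layers can store a variable-length code at a prior cost proportional to its length in bits.

Section 2 describes the setting. Sections 3 and 4 state the results, which are discussed in Section 5 and proved in Section 6. Two key bounds are established in Section 7. Auxiliary lemmas and the lower bound are in the appendices.

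*Notation.* We write $I=[-1,1]$, $\Psi(x)=(x\wedge1)\vee(-1)$, and $Az=(A_jz_j)_j$ for vectors $A,z$. The norm of $L^2(\mu)$ is $\|\cdot\|$, and $\hat g(\omega)=\int e^{-i\omega\cdot x}g(x)dx$. Constants $C,c$ may depend on $\rho$, $\sigma_0$, the parameters declared fixed, and the hyperparameters that do not vary with $n$. They never depend on $n,d,s,\mu$ or $f_0$. Throughout, $n\ge3$.

## 2. The deep horseshoe GP prior

We observe $n$ independent pairs $(X_i,Y_i)$ with
$$Y_i=f_0(X_i)+\sigma_0\xi_i,\qquad X_i\sim\mu,\qquad \xi_i\sim\mathcal N(0,1),$$
where $\xi_i$ is independent of $X_i$. Here $\mu$ is any probability measure on $I^d$, $|f_0|\le1$, and $\sigma_0$ is known.

### 2.1. Structural assumptions

For $\beta>0$ put $r=\lceil\beta\rceil$. The Hölder norm $\|h\|_\beta$ is the maximum of the supremum norms of the partial derivatives of order at most $r-1$, and of the $(\beta-r+1)$-Hölder constants, for the distance $|\cdot|_\infty$, of those of order $r-1$.

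*Compositional structure.* As in [7, 18], $\mathcal F_{\rm deep}$ consists of the functions $h_q\circ\dots\circ h_0$ with $h_i:I^{d_i}\to I^{d_{i+1}}$, $d_0=d$ and $d_{q+1}=1$. Each coordinate of $h_i$ depends on at most $t_i$ variables and has norm $\|\cdot\|_{\beta_i}$ at most $K$, where $K\ge1$. Set
$$\alpha_i=\prod_{l>i}(\beta_l\wedge1),\qquad r_{n,i}=n^{-\frac{\alpha_i\beta_i}{2\alpha_i\beta_i+t_i}},\qquad r_n=\max_i r_{n,i}.$$

*A larger class.* Fix integers $k<m$. Each node $v\in\{k+1,\dots,m\}$ has parents $v(1),\dots,v(t_v)<v$, smoothness indices $\beta_{v,1},\dots,\beta_{v,t_v}>0$ and an exponent $\gamma_v>0$. Every $u<m$ is a parent of some node. For $1\le s\le d$, we write $f^*\in\mathcal G(s)$ if, on a Borel set $\mathcal X$ with $\mu(\mathcal X)=1$,
$$(z_1,\dots,z_k)=Ux\in I^k,\qquad z_v=h_v(z_{v(1)},\dots,z_{v(t_v)}),\qquad f^*=z_m,$$
and the following conditions hold.

- **(G1)** The matrix $U$ has entries in $[-K,K]$ and at most $s$ nonzero columns.
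- **(G2)** The map $h_v:I^{t_v}\to I$, as a function of its $j$-th variable, has norm $\|\cdot\|_{\beta_{v,j}}$ at most $K$, for all values of the other variables.
- **(G3)** For every $\delta\in(0,1]$, the arguments of $h_v$, as $x$ ranges over $\mathcal X$, are covered by at most $K\delta^{-\gamma_v}$ axis-parallel boxes with sides $(\delta^{1/\beta_{v,j}})_j$.

Condition (G3) always holds with $\gamma_v=\sum_j1/\beta_{v,j}$ if $K\ge3^{t_v}$. Define
$$\alpha_m=1,\qquad \alpha_u=\min\{\alpha_v(\beta_{v,j}\wedge1):v(j)=u\},\qquad \gamma=\max_{v>k}\gamma_v/\alpha_v.\tag{1}$$

### 2.2. The prior

Let $W$ denote the centred GP with covariance $e^{-|x-y|^2}$, in any dimension. Let $\pi_\tau$ be the half-horseshoe law with scale $\tau$. The density bounds of [5] give $\pi_1(a)\ge c/(1+a^2)$ and $\pi_1([a,\infty))\le1/a$. Hence
$$\pi_\tau([a,2a])\ge c\Big(\frac a\tau\wedge\frac\tau a\Big),\qquad \pi_\tau([0,a])\ge \max\Big\{c\Big(1\wedge\frac a\tau\Big),\,1-\frac\tau a\Big\}.\tag{2}$$

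A *unit* with $D$ inputs is the random map $y\mapsto\Psi(W(Ay))$ on $I^D$, where $A_1,\dots,A_D$ are i.i.d. $\pi_\tau$ and independent of $W$. Given an architecture $(\bar q,\bar d_1,\dots,\bar d_{\bar q})$, layer $i\in\{0,\dots,\bar q\}$ consists of $\bar d_{i+1}$ units with $\bar d_i$ inputs and scale $\tau_i$, where $\bar d_0=d$ and $\bar d_{\bar q+1}=1$. All units are independent. The Deep–HGP prior $\Pi$ is the law of the composition of the layers. As in [7], the architecture is random or deterministic.

- **(A1)** It is drawn from a fixed distribution that charges every architecture.
- **(A2)** One has $\bar q=q_{\max}$ and $\bar d_i=d_{\max}$ for $1\le i\le\bar q$, with $q_*\le q_{\max}\le\log n$ and $d_*\le d_{\max}\le\log^2n$.

The constants $q_*,d_*$ depend only on the fixed parameters of the class. If $q_{\max}$ and $d_{\max}$ tend to infinity slowly, (A2) eventually holds for every class.

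The scales $\tau_1,\tau_2,\dots$ are fixed, and bounded away from $0$ and $\infty$ if $q_{\max}$ grows. In the *fixed calibration*, $\tau_0$ is also fixed. In the *sparse calibration*, $\tau_0=d^{-2}n^{-\log n}$.

### 2.3. Key ingredients

*Tempered posteriors.* For a fixed $\rho\in(0,1)$, the posterior $\Pi_\rho[\cdot\mid X,Y]$ is obtained by raising the likelihood to the power $\rho$ in Bayes' formula. We bound
$$\mathcal R_n(f_0)=E_{f_0}\int\|f-f_0\|^2\,d\Pi_\rho(f\mid X,Y).$$
By Markov's inequality, $\mathcal R_n(f_0)\le C\varepsilon_n^2$ implies contraction at rate $\varepsilon_n$. By Jensen's inequality, the risk of the posterior mean obeys the same bound.

*Gates.* A gate describes a task for one unit. It is a set $Z\subset I^t$, together with a closed interval $V(z)\subset I$, possibly a single point, for each $z\in Z$. It has *cost $\Gamma$ at precision $\eta$ and scale $a$* if
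$$P\big[\operatorname{dist}(W(Az),V(z))\le\eta\ \text{ for all }z\in Z\big]\ge e^{-\Gamma}\qquad\text{for all }A\in[a,2a]^t.$$

*Programs.* A program of size $c$ is a list of at most $c$ real functions on a set $\mathcal X_0$, called variables, all bounded by $n^c$. The first ones are the inputs. The last one is the output and takes values in $I$. Each variable other than an input is obtained from earlier ones by one of four instructions.

- **(P)** Evaluate a polynomial of degree at most $c$ with coefficients bounded by $n^c$.
- **(F)** Take the integer part of a variable that stays at distance at least $n^{-c}$ from $\mathbb Z$.
- **(T)** Evaluate an arbitrary table $T$ at a vector of variables with values in a finite set $\mathcal K\subset\mathbb Z^t$. The price is $|\mathcal K|\log n$.
- **(C)** Do the same, where the values $w$ of $T$ are given lengths $1\le\ell(w)\le\sqrt{\log n}$ with $\sum_w2^{-\ell(w)}\le1$. The price is $\sum_{y\in\mathcal K}\ell(T(y))$.

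The price of the program is the sum of the prices of its tables.

## 3. Main results I: exact adaptation to structure and smoothness

**Theorem 1.** *Fix $q$, $(t_i)$, $(\beta_i)$ and $K$, and assume (A1) or (A2). For every design $\mu$ and all dimensions $d,d_1,\dots,d_q$, the following bounds hold.*

*(i) With the fixed calibration,*
$$\sup_{f_0\in\mathcal F_{\rm deep}}\mathcal R_n(f_0)\le C\Big(r_n^2+\frac{d\log(nd)}n\Big).$$
*In particular, for fixed $d$ and any $M_n\to\infty$,*
$$\sup_{f_0\in\mathcal F_{\rm deep}}E_{f_0}\Pi_\rho\big[\|f-f_0\|\ge M_nr_n\mid X,Y\big]\to0.$$

*(ii) With the sparse calibration,*
$$\sup_{f_0\in\mathcal F_{\rm deep}}\mathcal R_n(f_0)\le C\min\Big(1,\ r_n^2+\frac{\log d}n\Big).$$

Under (A1), part (i) has the prior and the assumptions of Theorem 3 of [7], where the rate is
$$\max_i\ (\log n)^{\alpha_i\beta_i(1+t_i)/(2\alpha_i\beta_i+t_i)}\,r_{n,i}.$$
Part (ii) uses a smaller $\tau_0$ than the value $d^{-2}n^{-1}$ of [7], but it still depends only on $n$ and $d$. The constants do not depend on the inner dimensions $d_i$, whose growth was left open in Remark 2 of [7].

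The next result shows that the rate in (ii), and the rate in (i) for fixed $d$, cannot be improved.

**Proposition 1.** *Fix $q$ and $(\beta_i)$. Let $\mu$ be uniform and $t_i\le\min(d_0,\dots,d_i)$ for all $i$. With constants independent of the $t_i$ and $d_i$, every estimator $T$ satisfies*
$$\sup_{f_0\in\mathcal F_{\rm deep}}E_{f_0}\|T-f_0\|^2\ge c\Big\{\max_i t_i^{-C}r_{n,i}^2+\Big(1\wedge\frac{\log d}n\Big)\Big\}.$$

The depth $q_*$ in (A2) depends on the smoothness. A polylogarithmic width removes this dependence.

**Proposition 2.** *Theorem 1 also holds for the deterministic architecture with $2q+3\le q_{\max}\le\log n$ and $d_{\max}=\lfloor\log^2n\rfloor$.*

## 4. Main results II: finer structures and growing effective dimension

### 4.1. Anisotropy, intrinsic dimension and projections

Put $s^*=d$ for the fixed calibration and $s^*=s$ for the sparse one.

**Theorem 2.** *Fix the graph, the $\beta_{v,j}$, the $\gamma_v$ and $K$, and assume (A1) or (A2). For all $d,s,\mu$, all $f_0$ with $|f_0|\le1$ and all $f^*\in\mathcal G(s)$,*
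$$\mathcal R_n(f_0)\le C\Big(\|f_0-f^*\|^2+n^{-\frac2{2+\gamma}}+\frac{s^*\log(nd)}n\Big).$$

*Example 1 (anisotropy).* In fixed dimension, a function with directional smoothness indices $\beta_j$ is estimated at the squared rate $n^{-2/(2+\sum_j1/\beta_j)}$. This is the rate of [4] without its logarithm.

*Example 2 (intrinsic dimension).* Suppose $h_v$ is $\beta$-smooth and its arguments are covered by $C\epsilon^{-D}$ cubes of side $\epsilon$, for all $\epsilon\le1$. Then $\gamma_v=D/\beta$, so $D$ replaces the number of variables in the exponent. For $\beta\ge1$, Nagler and Langer [15] obtain the squared rate $(\log n/n)^{2\beta/(2\beta+D)}$ for the hardest component in such models. Their lower bound on approximation, which contains a logarithm, concerns all sets of a given Minkowski dimension. Condition (G3) fixes the covering constant at every scale, and the proof uses this.

*Example 3 (single index).* If $f_0(x)=h(u\cdot x)$, with $h$ of smoothness $\beta$ and $u$ having $s$ nonzero entries, the sparse calibration gives the squared rate $n^{-2\beta/(2\beta+1)}+s\log(nd)/n$. Here $s$ may grow polynomially in $n$, although the prior contains no projection parameter.

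### 4.2. Growing effective dimension

**Theorem 3.** *Fix $q$, $t_1,\dots,t_q$, $(\beta_i)$ and $K$. Assume (A1) or (A2), with the sparse calibration. For all $\mu,d,d_1,\dots,d_q$ and $1\le t_0\le\log n$,*
$$\sup_{f_0\in\mathcal F_{\rm deep}}\mathcal R_n(f_0)\le C\Big((\log n)^{12\alpha_0\beta_0}\,r_{n,0}^2+\max_{i\ge1}r_{n,i}^2+\frac{t_0\log d}n\Big).$$

By Proposition 1, this is minimax up to a fixed power of $\log n$. The bound tends to zero if $t_0=o(\log n/\log\log n)$ and $t_0\log d=o(n)$. Theorem 4 of [7] assumes $t_0\le(\log n)^{1/2-\delta}$ and loses a factor $C^{t_0}$, which exceeds every power of $\log n$ when $t_0/\log\log n\to\infty$.

### 4.3. Results for standard posteriors

The variance prior proposed in Section 4.2 of [7] transfers these bounds to an untempered posterior.

**Corollary 1.** *Give the noise variance an independent Gamma prior with shape $(1-\rho)n/2+1$ and rate $\rho$. Then Theorems 1–3 and Proposition 2 hold for the marginal in $f$ of the standard posterior.*

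## 5. Discussion and open questions

Depth can compensate for the missing amplitude parameter in two ways. A wide layer can assign one unit to each frequency band, and a nearly linear unit can then add the bands with decreasing weights. This gives Proposition 2. A network of bounded size can instead store a compressed description of the function. This second mechanism is what allows an arbitrary prior on architectures in (A1). Both arguments only exhibit enough prior mass near $f_0$, and we do not claim that posterior draws have either form.

Three questions are not settled here. First, for deterministic architectures we need more room than the conditions $q_{\max}\ge q$ and $d_{\max}\ge\max_{i\ge1}d_i$ of [7], and we have not determined the smallest architecture giving exact rates. Second, the power of $\log n$ in Theorem 3 is not claimed to be sharp. Third, we do not treat the standard posterior with known variance.

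## 6. Proof of the main results

*Preliminaries.* Since $\mathcal R_n\le4$, we may assume that $n$ is large and that each term of the claimed bound is at most one. In particular $\log d\le n$. We condition throughout on an architecture with $q_*\le\bar q\le\log n$ and hidden widths in $[d_*,\log^2n]$. Under (A1), one such architecture has constant prior probability.

The following reduction is standard [2, 25].

**Lemma 1.** *If $\Pi[\|f-f_0\|\le\varepsilon]\ge e^{-\Gamma}$, then $\mathcal R_n(f_0)\le C(\varepsilon^2+\Gamma/n)$.*

*Proof.* Let $L_f$ be the likelihood ratio of $f$ to $f_0$. As $|f-f_0|\le2$,
$$H_f:=-\log E_{f_0}L_f^\rho=-n\log\int e^{-\rho(1-\rho)(f-f_0)^2/(2\sigma_0^2)}d\mu\ge cn\|f-f_0\|^2.$$
By Jensen's inequality,
$$\int H_f\,d\Pi_\rho(f\mid X,Y)\le\log\int e^{H_f}L_f^\rho\,d\Pi-\log\int L_f^\rho\,d\Pi.$$
The first term has nonpositive expectation. In the second, restrict the integral to $\{\|f-f_0\|\le\varepsilon\}$ and apply Jensen's inequality again. Its expectation is then at most $\Gamma+\rho n\varepsilon^2/(2\sigma_0^2)$. ∎

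### 6.1. Proof of Theorem 2

Put $\varepsilon_n=n^{-1/(2+\gamma)}$. By Lemma 1 and the triangle inequality, it suffices to prove
$$\Pi\big[\|f-f^*\|\le C\varepsilon_n\big]\ge\exp\{-C(n\varepsilon_n^2+s^*\log(nd))\}.\tag{3}$$

Let $\delta_v=\varepsilon_n^{1/\alpha_v}$. We construct decreasing Borel sets $\mathcal X_v$ with $\mu(\mathcal X_v)\ge1-C/n$, and program variables $\tilde z_v:\mathcal X_v\to I$ with $|\tilde z_v-z_v|\le C\delta_v$. For $v\le k$, take $\mathcal X_v=\mathcal X$ and $\tilde z_v=z_v$.

Let $v>k$, and abbreviate $t=t_v$ and $\beta_j=\beta_{v,j}$. Set
$$J=\lceil\log_2(1/\delta_v)\rceil,\qquad\beta_*=1\wedge\min_j\beta_j,\qquad\zeta=2^{-J/\beta_*}/4.$$
We use the cells of Section 7.2. Those of level $J$ have all sides at least $4\zeta$. For $\theta\in[-\zeta,\zeta]$, define $y^\theta\in I^t$ by
$$y_j^\theta=(1-\zeta)\tilde z_{v(j)}+\theta.$$
For fixed $x$ and $j$, the coordinate $y_j^\theta$ is within $\zeta/n$ of a level-$J$ grid point for at most a proportion $1/n$ of the values of $\theta$. By Fubini's theorem, we can fix $\theta$ and remove a set of measure at most $t/n$ from $\mathcal X_{v-1}$, so that $y^\theta$ stays at distance at least $\zeta/n$ from all cell boundaries. Call the remaining set $\mathcal X_v$.

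By (1), $\delta_{v(j)}\le\delta_v^{1/(\beta_j\wedge1)}$. Hence, on $\mathcal X_v$,
$$|y_j^\theta-z_{v(j)}|\le C\delta_v^{1/(\beta_j\wedge1)}\le C2^{-J/\beta_j}.\tag{4}$$
For $l\le J$, (G3) and (4) show that $y^\theta(\mathcal X_v)$ is covered by $K2^{\gamma_vl}$ boxes with sides $C2^{-l/\beta_j}$. It therefore meets at most $C2^{\gamma_vl}$ cells of level $l$.

Theorem 5 now gives an approximation $\tilde h$ of $h_v$ on this set, with error $C\delta_v$ and price at most
$$C\delta_v^{-\gamma_v}\le C\varepsilon_n^{-\gamma}=Cn\varepsilon_n^2.$$
Put $\tilde z_v=\tilde h(y^\theta)$. Condition (G2) implies $|h_v(y)-h_v(y')|\le K\sum_j|y_j-y'_j|^{\beta_j\wedge1}$. With (4), this gives $|\tilde z_v-z_v|\le C\delta_v$ and completes the induction.

Thus $\tilde z_m$ is the output of a program of constant size with inputs $Ux$ and price at most $Cn\varepsilon_n^2$. Apply Theorem 4 with $\kappa=\gamma/(2+\gamma)$, so that $n^\kappa=n\varepsilon_n^2$. On the event of that theorem,
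$$\|f-f^*\|^2\le C\varepsilon_n^2+4\mu(\mathcal X_m^c)\le C\varepsilon_n^2.$$
This proves (3). ∎

### 6.2. Proof of Theorem 1

Delete the components of $f_0$ that have no path to the output. There remain a bounded number of components and $s\le t_0\cdots t_q$ input coordinates, whatever the $d_i$. Only finitely many graphs arise.

Let $U$ select these coordinates. A component of level $i$ has $\alpha_v=\alpha_i$, and satisfies (G2) and (G3) with $\gamma_v=t_i/\beta_i$ after enlarging $K$. Hence $n^{-1/(2+\gamma)}\le r_n$. Both parts follow from Theorem 2, since $(\log n)/n\le Cr_n^2$. ∎

### 6.3. Proof of Proposition 2

Prune $f_0$ as above and let $\delta_i=r_n^{1/\alpha_i}$. By Lemma 8, applied to $1-n^{-p}$ times a coordinate vector, layer 0 can output $b\tilde x_j$ for each relevant $j$, with $\tilde x_j\in I$ and $|\tilde x_j-x_j|\le2n^{-p}$. Here $p$ is a large constant.

Consider a component $h$ of level $i$. Write $t=t_i$, $\beta=\beta_i$ and $J=\lceil\beta^{-1}\log_2(1/\delta_i)\rceil$. Extend $h$ to a function supported in $[-2,2]^t$ with Hölder norm at most $C$. Its Littlewood–Paley decomposition is
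$$h=C_0\sum_{l\ge0}2^{-l\beta}g_l,$$
where $\hat g_l$ is supported in $\{|\omega|\le2^{l+1}\}$, and $g_l$ has supremum and $L^2(\mathbb R^t)$ norms at most one.

By Lemma 2, the gate $z\mapsto g_l(z)$ on $I^t$ has cost $C2^{lt}(1+J-l)^{t+1}$ at scale $2^l$ and precision $2^{-(\beta+1)(J-l)-1}$. The sum of these costs over $l\le J$ is at most $C2^{Jt}\le Cnr_n^2$. Realise these gates in layer $2i+1$ by Lemma 7, dividing their scales by the factor $b$ carried by their inputs. The sum of their outputs, with weights $C_02^{-l\beta}$, is within $C\delta_i$ of $h$.

Divide the weights by $1+C'\delta_i$, with $C'$ large. Lemma 8 also applies to a hidden unit, as a fixed calibration with $d_{\max}$ inputs. It gives a unit of layer $2i+2$ with output $b\tilde h$, where $|\tilde h|\le1$ and $|\tilde h-h|\le C\delta_i$.

Since $\delta_{i-1}^{\beta_i\wedge1}=\delta_i$, the accumulated error at level $i$ is at most $C\delta_i$. Layer $2q+3$ divides by $b$, and later layers copy the result, all at precision $n^{-2}$, by Lemmas 3 and 7.

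We have used $O(\log n)$ units. The lengthscales of the hidden units and the summation units contribute a power of $\log n$ to the cost. Thus $\sup|f-f_0|\le Cr_n$ with probability at least $\exp\{-C(nr_n^2+s^*\log(nd))\}$, and Lemma 1 applies. ∎

### 6.4. Proof of Theorem 3

After pruning, $f_0=F(h_{01},\dots,h_{0k})$ with $k$ bounded. The function $F$ is the composition of the other levels and is $\alpha_0$-Hölder. If $q=0$, it is the identity, viewed as a univariate function of smoothness $\beta_0$.

Let $\varepsilon=(\log n)^{6\alpha_0\beta_0}r_{n,0}\le1$ and $\delta=\varepsilon^{1/\alpha_0}$. By Lemma 5, each $h_{0j}$ defines a gate whose cost at precision $\delta$ is at most
$$(\delta^{-1/\beta_0}\log^6n)^{t_0}=nr_{n,0}^2\le n\varepsilon^2.$$
Apply Lemma 7 with $D=d$. Its parameters satisfy $a\le n^C$ and $\zeta\ge n^{-C}$. By (2), the required lengthscales have probability at least
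$$(c\tau_0/a)^{t_0}(1-\tau_0d/\zeta)^d\ge\exp\{-Ct_0(\log d+\log^2n)\}.$$
Moreover, $t_0\log^2n\le\log^3n\le n\varepsilon^2$. So, with probability at least $\exp\{-C(n\varepsilon^2+t_0\log d)\}$, the first $k$ units $G_1,\dots,G_k$ of layer 0 satisfy
$$\sup|F(G_1,\dots,G_k)-f_0|\le C\varepsilon.$$

Condition on layer 0. The remaining layers form a Deep–HGP with fixed calibration and input dimension at most $\log^2n$. After increasing $q_*$ by one, apply (3) to $F$, taking as design the image of $\mu$ under layer 0. The constants in (3) do not depend on the design. Multiplying the two probabilities and using Lemma 1 concludes the proof. ∎

### 6.5. Proof of Corollary 1

Put $\varsigma=\rho\sigma^2$, where $\sigma^2$ is the variance parameter. As observed in [7], the posterior of $(f,\varsigma)$ is proportional to
$$\varsigma^{-\rho n/2}e^{-\rho\sum_i(Y_i-f(X_i))^2/(2\varsigma)}e^{-\varsigma}\,d\varsigma\,d\Pi(f).$$
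This is the $\rho$-posterior for the prior $\Pi\otimes\mathrm{Exp}(1)$. With $\varsigma_\rho=(1-\rho)\varsigma+\rho\sigma_0^2$, the expected $\rho$-th power of the likelihood ratio of one observation is
$$\Big(\frac{\varsigma^{1-\rho}\sigma_0^{2\rho}}{\varsigma_\rho}\Big)^{1/2}\int e^{-\rho(1-\rho)(f-f_0)^2/(2\varsigma_\rho)}d\mu.$$
Both factors are at most one. If $\varsigma\le2\sigma_0^2$, the second is at most $1-c\|f-f_0\|^2$. Otherwise the first is at most $1-c$.

The proof of Lemma 1 therefore applies, with the set $\{\|f-f_0\|\le\varepsilon\}\times[\sigma_0^2,\sigma_0^2+1/n]$. It adds a term $C(\log n)/n$, which each bound absorbs. ∎

## 7. Prior mass of programs and coding of smooth functions

### 7.1. The prior mass of a program

**Theorem 4.** *Fix $c\ge2$ and $\kappa\in(0,1)$. There are constants $q_*,d_*$ such that the following holds for large $n$ and every architecture as in Section 6. Let $U$ satisfy (G1), with $s^*\log(nd)\le n$. Let $g$ be the output of a program on $\mathcal X_0\subset I^d$ with inputs $Ux\in I^k$, size $c$ and price $\Gamma\le n^{3/2}$. Then*
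$$\Pi\Big[\sup_{\mathcal X_0}|f-g|\le1/n\Big]\ge\exp\{-C(\Gamma+n^\kappa+s^*\log(nd))\}.$$

*Proof. Step 1: integer parts.* Let $B=\lceil n^{\kappa/4}\rceil$. Fix a smooth, odd, nondecreasing function $\psi$ with $\psi(u)=1/2$ for $u\ge1$ and $\psi(u)\ge u/2$ on $[0,1]$. Define
$$\Phi(j+u)=j+\psi(Bu),\qquad j\in\mathbb Z,\quad|u|\le1/2.$$
The map $\Phi$ is smooth, preserves each interval $(j,j+1)$, and satisfies
$$\operatorname{dist}(\Phi(y),\mathbb Z)\ge\min\{1/2,\ (B/2)\operatorname{dist}(y,\mathbb Z)\}.$$
If $\operatorname{dist}(y,\mathbb Z)\ge n^{-C}$, a constant number of iterations of $\Phi$ thus gives exactly $\lfloor y\rfloor+1/2$.

Consider an instruction (F). After adding an integer, its argument $y$ lies in $(0,B^M)$ for a constant integer $M$. For $i=M-1,\dots,0$, compute $e_i=\lfloor y/B^i\rfloor$ and replace $y$ by $y-e_iB^i$. Each argument $y/B^i$ lies in $(0,B)$, at distance at least $n^{-c}B^{-M}$ from $\mathbb Z$. The required integer part is $\sum_ie_iB^i$, minus the integer added.

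Hence (F) can be replaced by a constant number of instructions (P) and evaluations of $\Phi$ on $(0,B)$.

*Step 2: from instructions to gates.* Let $R=n^C\ge B$ bound all variables, and represent a variable $y$ by $y/R\in I$. Call *smooth* a gate of the form treated in Lemma 3.

For (P) with polynomial $P$, choose $R'=n^C$ such that $P(Rz)/(RR')$ has coefficients bounded by one. Use this polynomial as a smooth gate on the set of values taken by its arguments. Follow it by the smooth gate $z\mapsto R'z$ on $[-1/R',1/R']$. Both have $\Lambda=1$.

For $\Phi$, use the smooth gate with $b=B/R$, $\varphi(u)=\Phi(Bu)/R$ and $\Lambda=B^2$.

For (T), discard the keys that never occur. The remaining keys, divided by $R$, are $1/R$-separated. By Lemma 4, the cost at precision $n^{-p}$ is at most $C|\mathcal K|\log n$, for any constant $p$.

For (C), the bound $\sum_w2^{-\ell(w)}\le1$ allows us to place in $I$ intervals $[c_w-2^{-\ell(w)},c_w+2^{-\ell(w)}]$ with disjoint interiors. Let $V_w$ be their middle halves. First use the gate that sends a key with value $w$ anywhere into $V_w$. By Lemma 4, its cost is at most
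$$\sum_{y\in\mathcal K}\log\big(9\cdot2^{\ell(T(y))}\big)\le3\sum_{y\in\mathcal K}\ell(T(y)),$$
*whatever the precision*. Follow it by the smooth gate on $\bigcup_wV_w$ given by
$$\varphi(z)=\sum_w\frac wR\,\chi\big(2^{\ell(w)}(z-c_w)\big),$$
where $\chi$ is smooth, supported in $I$ and equal to one on $[-1/2,1/2]$. This gate equals $w/R$ on $V_w$, and has $\Lambda=2^{\sqrt{\log n}}=n^{o(1)}$.

Taking $\kappa'$ small in Lemma 3, all these smooth gates have cost at most $n^{3\kappa/4}$ at any precision $n^{-p}$ with $p$ constant.

*Step 3: assembling the network.* Layer 0 approximates $bUx$, by Lemma 8. Layer 1 applies the smooth gate $z\mapsto z/(bR)$ on $[-b,b]$ to each coordinate. Each gate of Step 2 then receives one layer, in which the earlier variables are copied by identity gates. A final smooth gate multiplies the output by $R$. This uses a constant number $q_*$ of layers, each with at most a constant number $d_*$ of units.

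Choose the precisions backwards, starting from $n^{-2}$ in the last of these layers. By Lemma 7, a layer of precision $n^{-p}$ tolerates input errors $n^{-p'}$, for a constant $p'$. Give the preceding layer precision $n^{-p'-1}$. For layer 1, the tolerance is $bn^{-p'}$ with $p'$ independent of $b$, which is the accuracy provided by Lemma 8. All exponents are constants.

On the intersection of the events of Lemmas 7 and 8, induction on the layers shows that, for every $x\in\mathcal X_0$, each unit used after layer 0 is within twice its precision of its intended value or interval.

In each remaining layer, use one identity gate on all of $I$, at precision $n^{-2}$. These errors only add up, so the final error is at most $1/n$. No condition is imposed on unused units.

The units are independent, and $O(\log n)$ of them are used. Multiplying the probabilities in Lemmas 7 and 8 gives the result. ∎

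### 7.2. Coding at the entropy rate

Given $\beta_1,\dots,\beta_t$, the *cells of level $l$* are obtained by cutting the $j$-th axis of $I^t$ into $N_{l,j}=2^{\lceil l/\beta_j\rceil}$ equal parts. Their sides lie between $2^{-l/\beta_j}$ and $2\cdot2^{-l/\beta_j}$. The partitions are nested, and each cell has a bounded number of children.

**Theorem 5.** *Fix $t$, $(\beta_j)$, $K$, $\gamma>0$ and $c\ge1$. Let $h:I^t\to I$ satisfy (G2), and let $J$ be an integer in $[c^{-1}\log n,c\log n]$. Suppose that $S\subset I^t$ meets at most $c2^{\gamma l}$ cells of level $l$ for each $l\le J$, and stays at distance at least $n^{-c}$ from the boundaries of the level-$J$ cells. For large $n$, there is a program on $S$ with input $z$, constant size and price at most $C2^{\gamma J}$, whose output $\tilde h$ satisfies $\sup_S|\tilde h-h|\le C2^{-J}$.*

*Proof. Step 1: a finite alphabet.* We use polynomials of degree at most $r=\lceil\max_j\beta_j\rceil$ in each variable. On a cell $Q$ of level $l$, let $\mathcal L_j$ be Lagrange interpolation at $r+1$ equispaced points in variable $j$. These operators have bounded norms, and Taylor's formula gives $|h-\mathcal L_jh|\le C2^{-l}$. By telescoping, $L_Q=\mathcal L_1\cdots\mathcal L_th$ satisfies $|h-L_Q|\le C2^{-l}$ on $Q$.

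Let $u_Q:Q\to[0,1]^t$ be the local affine coordinates. Let $Q'$ be the parent of $Q$, with $P_{Q'}=0$ if $l=0$. Define recursively
$$P_Q=P_{Q'}+2^{-l}\Delta_Q\circ u_Q,\tag{5}$$
where $\Delta_Q$ is obtained by rounding the coefficients of $2^l(L_Q-P_{Q'})\circ u_Q^{-1}$ to integers. Then $|P_Q-L_Q|\le(r+1)^t2^{-l}$ on $Q$, so
$$\sup_Q|h-P_Q|\le C_12^{-l},$$
with $C_1$ independent of $l$. It follows that $|\Delta_Q|\le3C_1+1$ on $[0,1]^t$. As its coefficients are integers, $\Delta_Q$ belongs to a fixed finite set. We call it the *label* of $Q$.

*Step 2: short words.* Put
$$g_1=\lceil\gamma^{-1}\log_2\log n\rceil,\qquad g_2=\lceil\gamma^{-1}\log_2g_1\rceil,\qquad J_1=J-g_1,\qquad J_2=J-g_2.$$
For large $n$, $0\le J_1<J_2<J$. Let $\mathcal Q_l$ be the set of level-$l$ cells that meet $S$. To each $Q\in\mathcal Q_{J_2}$, attach a binary word $w(Q)$ made of the following records of fixed length.

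- (a) For each cell containing $Q$ with level in $(J_1,J_2]$, record its label and its position in its parent.
- (b) In depth-first order, for $Q$ and each of its descendants in $\bigcup_{l\le J}\mathcal Q_l$, record its label and which of its children meet $S$. At level $J$, record no children.

The end of such a word can be recognised while reading it. The distinct words are therefore prefix-free, and their lengths satisfy Kraft's inequality $\sum_w2^{-\ell(w)}\le1$.

If $n_Q$ is the number of cells in (b), then $\ell(w(Q))\le C(g_1+n_Q)$. Since $n_Q\le C^{g_2+1}\le Cg_1^C$, all lengths are at most $\sqrt{\log n}$ for large $n$. Since $2^{\gamma g_2}\ge g_1$,
$$\sum_{Q\in\mathcal Q_{J_2}}\ell(w(Q))\le Cg_12^{\gamma J_2}+C\sum_{l\le J}|\mathcal Q_l|\le C2^{\gamma J}.\tag{6}$$
We identify a word $w$ with the integer whose binary expansion is $1w$.

*Step 3: the program.* Let $Q_1\supset Q_2\supset Q_3$ be the cells of levels $J_1,J_2,J$ that contain $z$. Their indices are $\lfloor N_{l,j}(z_j+1)/2\rfloor$. Instructions (F) and (P) compute these indices, the local coordinates of $z$, and the position of $Q_3$ in $Q_2$. We then use three groups of tables.

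1. Tables (T), with the index of $Q_1$ as key, return the coefficients of $P_{Q_1}\circ u_{Q_1}^{-1}$. Their price is at most $C2^{\gamma J_1}\log n\le C2^{\gamma J}$.
2. A table (C), with the index of $Q_2$ as key, returns $w(Q_2)$. Its price is bounded by (6).
3. By (5), the polynomial $(P_{Q_3}-P_{Q_1})\circ u_{Q_3}^{-1}$ is determined by $w(Q_2)$ and the position of $Q_3$ in $Q_2$. Tables (T) with this pair as key return its coefficients. There are at most $2^{1+\sqrt{\log n}}C^{g_2}=n^{o(1)}$ keys, so their price is at most $2^{\gamma J}$ for large $n$.

All stored coefficients are bounded, because the polynomials are bounded on $[0,1]^t$. A last instruction (P) returns
$$\tilde h(z)=P_{Q_3}(z)/(1+C_12^{-J}).$$
This lies in $I$ and is within $2C_12^{-J}$ of $h(z)$. ∎

## Appendix A. Lemmas on a single unit

Statements involving $n$ hold for all large $n$.

### A.1. Costs of gates

**Lemma 2.** *Let $a\ge1$ and $0<\eta\le1/2$. Let $g\in L^2(\mathbb R^t)$ be real and continuous, with $\int|\hat g(\omega)|^2e^{|\omega|^2/(4a^2)}d\omega\le C_0^t$. For $A\in[a,2a]^t$, and with $C$ depending only on $C_0$,*
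$$-\log P\Big[\sup_{z\in I^t}|W(Az)-g(z)|\le\eta\Big]\le(Ca)^t\log^{t+1}(2^t/\eta).$$

*Proof.* The process $W(A\,\cdot)$ has spectral density $m_A(\omega)\ge(4\sqrt\pi a)^{-t}e^{-|\omega|^2/(4a^2)}$. By [21, Lemma 4.1], the norm of $g$ in its reproducing kernel Hilbert space satisfies
$$\|g\|_{\mathbb H}^2\le(2\pi)^{-2t}\int|\hat g|^2/m_A\le(Ca)^t.$$
By the Cameron–Martin formula, centring the ball at $g$ instead of $0$ multiplies its probability by at least $e^{-\|g\|_{\mathbb H}^2/2}$. It remains to treat $g=0$, for which [7] has a similar bound.

Cover $[-2a,2a]^t$ by $(Ca)^t$ cubes of side $1/2$. Around the centre $x_0$ of each cube, comparison of covariances gives
$$W(x_0+x)=e^{-|x|^2}\sum_{\nu\in\mathbb N^t}\xi_\nu\frac{(\sqrt2x)^\nu}{\sqrt{\nu!}},$$
where the $\xi_\nu$ are independent standard normal linear functionals of $W$. If $|\xi_\nu|\le\eta2^{-t+|\nu|/2}$ for all $\nu$, then $|W|\le\eta$ on the cube.

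Let $M=\log(2^t/\eta)\ge1$. For all $x>0$, one has $-\log P[|\xi_\nu|\le x]\le CMx^{-1/M}$. The sum of these costs for one cube is at most
$$CM\sum_\nu2^{-|\nu|/(2M)}\le(CM)^{t+1}.$$
Šidák's inequality [19] states that $P[\bigcap_i\{|\xi_i|\le x_i\}]\ge\prod_iP[|\xi_i|\le x_i]$ for centred jointly Gaussian variables. It allows us to add the costs over all cubes. ∎

**Lemma 3 (smooth gates).** *Fix $t$, $p$, $\kappa'\in(0,1)$ and constants $C_\nu$. Let $0<b\le1$, $Z\subset[-b,b]^t$ and $V(z)=\{\varphi(z/b)\}$. Suppose that $|\partial^\nu\varphi|\le C_\nu\Lambda^{|\nu|}$ on $[-2,2]^t$ for all $\nu$, where $1\le\Lambda\le n$. The gate has cost $C(\Lambda n^{\kappa'})^t\log^{t+1}n$ at precision $n^{-p}$ and scale $\Lambda n^{\kappa'}/b$.*

*Proof.* By rescaling, assume $b=1$. Multiply $\varphi$ by a smooth cutoff supported in $[-2,2]^t$ and equal to one on $I^t$. The product has bounded $L^2$ norm, and its Fourier transform is at most $C_r(\Lambda/|\omega|)^r$ for every $r$.

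Let $g$ be its part with frequencies $|\omega|\le a=\Lambda n^{\kappa'}$. For a large constant $r$,
$$\sup_{I^t}|g-\varphi|\le C\Lambda^tn^{-\kappa'(r-t)}\le n^{-p}/2.$$
Apply Lemma 2 with $\eta=n^{-p}/2$. ∎

**Lemma 4 (tables).** *Fix $t$, and let $Z\subset I^t$ be $1/R$-separated for $|\cdot|_\infty$, with $1\le R\le n^C$. At scale $nR$ and precision $\eta\le1$, any gate on $Z$ has cost*
$$\sum_{z\in Z}\log\frac9{\eta\vee|V(z)|},$$
*where $|V(z)|$ is the length of $V(z)$.*

*Proof.* There are at most $(3R)^t$ variables $W(Az)$, and their off-diagonal covariances are at most $e^{-n^2}$. Their covariance matrix thus has spectrum in $[1/2,3/2]$. Their joint density on $I^Z$ is at least $(e\sqrt{3\pi})^{-|Z|}\ge9^{-|Z|}$. Integrate it over the product of the $\eta$-neighbourhoods of the $V(z)$ in $I$. ∎

**Lemma 5 (growing dimension).** *Fix $\beta,K,c$. Let $t\le\log n$ and $n^{-c}\le\delta\le1$, and let $h:I^t\to I$ satisfy $\|h\|_\beta\le K$. The gate $z\mapsto h(z)$ on $I^t$ has cost $(\delta^{-1/\beta}\log^6n)^t$ at precision $\delta$ and scale $a=\delta^{-1/\beta}\log^3n$.*

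*Proof.* Extend $h$ by zero. Let $r=\lceil\beta\rceil$ and $\lambda=(\log n)/a$, and let $N$ be standard normal in $\mathbb R^t$. Define
$$g(x)=\sum_{j=1}^r(-1)^{j+1}\binom rjE\,h\big(x+j(N/a-\lambda x)\big).$$
Suppose $x\in I^t$ and $|N|_\infty\le\log n$. The step $e=N/a-\lambda x$ satisfies $|e|_\infty\le2\lambda$. Moreover, for $0\le u\le r$,
$$x+ue=(1-u\lambda)x+uN/a\in I^t.$$
The $(r-1)$-th derivative of $u\mapsto h(x+ue)$ varies by at most $Kt^{r-1}(2\lambda)^\beta$ over a unit interval. This also bounds the $r$-th finite difference. Since $t^{r-1}\le\log^\beta n$,
$$\sup_{I^t}|g-h|\le K(2/\log n)^\beta\delta+2^{r+1}te^{-(\log n)^2/2}\le\delta/2.$$

Put $\theta_j=1-j\lambda\in[1/2,1]$. The Fourier transform of the $j$-th expectation has modulus at most $\theta_j^{-t}|\hat h(\omega/\theta_j)|e^{-|\omega|^2/(2a^2)}$. As $\int h^2\le2^t$, Lemma 2 applies to $g$ with $\eta=\delta/2$. The cost is at most $(Ca)^t(C\log n)^{t+1}\le(a\log^3n)^t$. ∎

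### A.2. Freezing and linearisation of paths

**Lemma 6.** *Let $D\le e^n$ and $\sum_{j\le D}b_j\le R$. With probability at least $1-e^{-n^3}$, all partial derivatives of $W$ of order one and two are bounded by $11R+n^2$ on $\prod_j[-b_j,b_j]$.*

*Proof.* The spectral measure of $W$ is $\mathcal N(0,2\,\mathrm{Id})$. For $|\nu|\in\{1,2\}$, its moments give
$$\operatorname{Var}\partial^\nu W(x)\le12,\qquad E|\partial^\nu W(x)-\partial^\nu W(y)|^2\le120|x-y|^2.$$
Sudakov–Fernique comparison with a linear Gaussian process bounds the expected supremum of $\partial^\nu W$ by $11R$. Gaussian concentration and a union bound then give a failure probability at most $4D^2e^{-n^4/24}$. ∎

The next lemma is a version of the freezing argument of [7] that tolerates errors in the active inputs.

**Lemma 7.** *Let $t\le D\le e^n$. Suppose a gate has cost $\Gamma\le n^2$ at precision $\eta\le1$ and scale $a\ge1$, with $aZ\subset[-R,R]^t$ and $R\ge n^2$. Put $\zeta=\eta/(200t^2R)$, and assume*
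$$A_j\in[a,2a]\quad(j\le t),\qquad A_j\le\zeta/D\quad(j>t).\tag{7}$$
*With probability at least $e^{-\Gamma}/2$,*
$$\operatorname{dist}(\Psi(W(Ay)),V(z))\le2\eta$$
*for all $z\in Z$ and $y\in I^D$ such that $\max_{j\le t}|y_j-z_j|\le\zeta/a$.*

*In a layer $i\ge1$, if $t$ is bounded, $a\le n^{2\log n}$ and $R/\eta\le n^C$, the event (7) has probability at least $e^{-C\log^3n}$.*

*Proof.* The points $Ay$ and $A(z,0)$ lie in a fixed box whose half-sides sum to at most $5tR$. Their $\ell^1$ distance is at most $3t\zeta$. On the event of Lemma 6,
$$|W(Ay)-W(A(z,0))|\le56tR\cdot3t\zeta\le\eta.$$
The intersection with the event defining the cost has probability at least $e^{-\Gamma}-e^{-n^3}\ge e^{-\Gamma}/2$. Applying $\Psi$ cannot increase the distance to $V(z)$. The last claim follows from (2) and $D\le\log^2n$. ∎

**Lemma 8.** *Fix $p\ge1$ and $K$. Let $u\in[-K,K]^d$ have at most $s$ nonzero entries, with $s^*\log(nd)\le n$. There is $b\in[n^{-\log n},1]$, depending only on $n$, $p$ and the calibration, such that a unit $G$ of layer 0 satisfies*
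$$P\Big[\sup_{x\in I^d}|G(x)-b\,u\cdot x|\le bn^{-p}\Big]\ge\exp\{-C(s^*\log(nd)+\log^2n)\}.$$

*Proof.* Let $\eta=n^{-p}$ and $\zeta=n^{-p-5}$. Take $b=\zeta$ for the fixed calibration and $b=2n^{-\log n}/\zeta$ for the sparse one. In both cases $b\le\zeta$.

Let $S$ be a set of $s^*\le n$ indices containing the support of $u$. Require $A_j\in[b,2b]$ for $j\in S$ and $A_j\le b\zeta/d$ otherwise. By (2), the conditions on $S$ have probability at least $e^{-Cs^*\log(nd)}$. The other conditions arise only for the sparse calibration, where they have probability at least $(1-1/(2d))^d\ge1/2$.

Given such $A$, we have $\sum_jA_j\le3nb\le1$. On the event of Lemma 6, Taylor's formula gives, for all $x\in I^d$,
$$\Big|W(Ax)-W(0)-\sum_{j\in S}A_jx_j\partial_jW(0)\Big|\le2n^2b\zeta+9n^4b^2\le b\eta/2.$$
The variables $W(0)$ and $\partial_jW(0)$ are independent, with variances $1$ and $2$. Hence the event
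$$|W(0)|\le b\eta/4,\qquad|\partial_jW(0)-bu_j/A_j|\le\eta/(8n)\quad(j\in S)$$
has probability at least $cb\eta(c\eta/n)^{s^*}\ge2e^{-n^3}$. Its intersection with the event of Lemma 6 has at least half this probability, and there $|W(Ax)-b\,u\cdot x|\le b\eta$. As $|b\,u\cdot x|\le1$, applying $\Psi$ preserves the bound. ∎

## Appendix B. Proof of Proposition 1

We follow the embedding argument of [18] and track the dependence on $t_i$. Fix $i$ and write $t=t_i$, $\beta=\beta_i$ and $\alpha=\alpha_i$.

Let each level before $i$ halve the first $t$ coordinates. Let each level $l>i$ apply to its first input the map $y\mapsto|y|^{\beta_l}$ if $\beta_l\le1$, and the identity otherwise. Set all other components to zero. These components have norm at most one. Thus $\mathcal F_{\rm deep}$ contains $g(2^{-i}x_1,\dots,2^{-i}x_t)^\alpha$ whenever $g\ge0$ and $\|g\|_\beta\le1$.

Let $\chi:\mathbb R\to[0,1]$ be smooth, supported in $[0,1]$, equal to one on $[1/(4t),1-1/(4t)]$, and such that $|\chi^{(j)}|\le C_jt^j$. Divide $2^{-i}I^t$ into $M^t$ equal cubes $Q$, with $M=\lceil n^{1/(2\alpha\beta+t)}\rceil$ and local coordinates $u_Q$. For $\omega\in\{0,1\}^{M^t}$, put
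$$g_\omega=\vartheta\sum_Q\omega_Q\prod_{j\le t}\chi(u_{Q,j}),\qquad\vartheta=c\,t^{-1}(tM)^{-\beta}.$$
Partial derivatives of order $j\le\lceil\beta\rceil$ are bounded by $C\vartheta(tM)^j$. Interpolating between the last two orders gives $\|g_\omega\|_\beta\le C\vartheta t(tM)^\beta\le1$, for $c$ small.

The corresponding regression functions are sums of disjointly supported terms. Since $(1-1/(2t))^t\ge1/2$, each term has squared norm between $\vartheta^{2\alpha}M^{-t}/2$ and $\vartheta^{2\alpha}M^{-t}\le1/n$. Neighbouring hypotheses thus have Kullback–Leibler divergence at most $1/(2\sigma_0^2)$. Assouad's lemma [20, Chapter 2] gives a maximal risk at least
$$c\vartheta^{2\alpha}\ge c\,t^{-C}r_{n,i}^2.$$

For the last term, the case $d\le2$ is covered by the preceding bound. For $d\ge3$, consider the functions
$$f_j(x)=\big(\vartheta(1+x_j)/2\big)^{\alpha_0},\qquad j=1,\dots,d,$$
which belong to $\mathcal F_{\rm deep}$ when $\vartheta\le1$. Their pairwise squared distances all equal a positive constant times $\vartheta^{2\alpha_0}$. Choose $\vartheta^{2\alpha_0}=c\{1\wedge(\log d)/n\}$ with $c$ small. All divergences are then at most a small multiple of $\log d$, and Fano's inequality gives a maximal risk at least $c\vartheta^{2\alpha_0}$. ∎
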